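\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{On the Number of Rounds and Machines in Distributed\\ Kernel Regression with General Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A large sample is often stored on $m$ machines, each holding $n$ observations. For smooth problems, a few exchanges of messages recover the accuracy of the pooled sample of size $N=mn$. We ask what is possible when the loss is only convex and Lipschitz and nothing is assumed about the distribution. For a hypothesis class with entropy exponent $s<2$, we show that $k$ rounds of communication give excess risk
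\[
N^{-1/2}+n^{-\{1-(1-\sigma/2)^{k+1}\}/\sigma},\qquad \sigma=\max\{s,1\},
\]
up to logarithms. For Sobolev kernels we prove a matching lower bound for all protocols, with unlimited local computation and messages of any polynomial length. This determines the largest number of machines that preserves the pooled rate. With $N^{1-\sigma/2}$ machines, order $\log\log N$ rounds are necessary and sufficient. With polynomially more machines, polynomially many rounds are necessary. In dimension $D$ the minimax rate is $(D/N)^{1/2}+(D/n)^{1-2^{-k-1}}$, and it is attained by exchanging one vector per round.
\end{abstract}

\section{Introduction}

Divide-and-conquer is the simplest way to learn from data that do not fit on one machine. The $N$ observations are split into $m$ segments of size $n$, a model is fitted to each, and the fits are averaged. Xu, Zhang and Li \cite{xu} studied this distributed kernel regression (DKR) for every loss that is convex and Lipschitz in the supremum norm. Their bound has order $n^{-1/(2+s)}$, where $s$ is an entropy exponent, so it gives no advantage over using one segment. They left the efficiency of DKR and its acceleration for future work.

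Least absolute deviation (LAD) regression with $D$ features illustrates the difficulty. One machine has excess risk of order $(D/n)^{1/2}$, while the pooled sample gives $(D/N)^{1/2}$. The usual way to close the gap is a Newton step that combines the pooled gradient with a local estimate of the Hessian. If the noise has atoms or gaps, however, there is no useful Hessian, and the minimizer need not be unique. How much can a few rounds of communication achieve then?

Existing results rely on regularity. For the quadratic loss, averaging attains the pooled rate when $m$ is moderate \cite{zdw,lgz}, and communication permits larger $m$ \cite{lwz}; see \cite{meng} for robust losses. The methods of \cite{dane,jly,hendrikx} converge in few rounds for smooth, strongly convex risks. Distributed quantile regression is analyzed under a regular, positive conditional density \cite{vcc,clz,tbz}; see also \cite{chang}. As for lower bounds, the multi-round bounds of Arjevani and Shamir \cite{as} concern adversarially chosen local functions and a restricted family of algorithms, and the bound of \cite{ssg} concerns a single round.

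In this paper we find the minimax rate for each number of rounds, under the loss condition of \cite{xu} and with no assumption on the distribution. For Sobolev kernels with $s\le1$, the answer is as follows, up to logarithms.
\begin{center}
\begin{tabular}{lccccc}
\toprule
rounds & $0$ & $1$ & $2$ & $3$ & $\log\log N$\\
\midrule
error in addition to $N^{-1/2}$ & $n^{-1/2}$ & $n^{-3/4}$ & $n^{-7/8}$ & $n^{-15/16}$ & $n^{-1}$\\
largest $m$ with the pooled rate & $1$ & $N^{1/3}$ & $N^{3/7}$ & $N^{7/15}$ & $N^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The upper bound splits the loss into an affine minorant and a nonnegative remainder. The minorant can be averaged over all machines. The remainder has small variance whenever it has small mean, so one machine can estimate it. Each round then supplies a better minorant.

Several ingredients come from earlier work. Correcting a local risk by a pooled linear term is the idea of \cite{dane,jly}. Carmon, Livni and Yehudayoff \cite{cly} used the nonnegativity of the remainder at the true minimizer to study empirical risk minimization. We construct minorants with a tree of experts \cite{cl} and the product update of \cite{cms}. The lower bound combines Shamir's hide-and-seek problem \cite{shamir}, pointer chasing \cite{nw}, and losses that are maxima over codewords \cite{feldman}.

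Section 2 describes the model and the algorithm. Section 3 proves the upper bounds. Section 4 proves the lower bound and derives the limits on rounds and machines. Section 5 concludes.

\section{Distributed Kernel Regression with Communication}

\subsection{Notations}

Let $\mX$ be a compact metric space and $\mF\subset\mathcal C(\mX)$ a hypothesis class, typically a ball of a reproducing kernel Hilbert space (RKHS). The sample $S$ consists of $N=mn$ independent observations from an unknown distribution $\rho$. Machine $j$ holds a segment $S_j$ of size $n$. We write $P$ for expectation over $z\sim\rho$, and $P_r$ for the average over $r$ independent observations. For a loss $\ell$, let
\[
\mE(f)=P\ell(f,\cdot),\qquad \Delta(f)=\mE(f)-\mE(f^*),\qquad \mF(b)=\{f\in\mF:\Delta(f)\le b\},
\]
where $f^*$ minimizes $\mE$ over $\mF$. The empirical risk on $S$ is $\mE_S$. Losses are assumed integrable and selections measurable. We take $N\ge3$ and put $L=\log N$.

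Machine 1 is called the master. In one \emph{round}, the master broadcasts a message, and then all other machines reply simultaneously with $B$ bits each. A message may depend in any way on the sender's segment, on all earlier messages and on shared randomness. After $k$ rounds the master outputs a function $\hat f$, which need not belong to $\mF$. The DKR of \cite{xu} uses one round. The minimax risk is
\[
\mathfrak M_k=\sup_{\ell}\ \inf_{k\text{-round protocols}}\ \sup_\rho\ \E\,\Delta(\hat f),
\]
where $\ell$ ranges over the losses satisfying Condition A2 below, on any observation space.

\subsection{The Algorithm}

Let $\ell'(g,z)$ be a subgradient of $\ell(\cdot,z)$ at $g$. For a list $G=(g_1,\dots,g_r)$ of points of $\mF$, called \emph{anchors}, define
\[
A_G(f,z)=\frac1r\sum_{i=1}^r\big\{\ell(g_i,z)+\ell'(g_i,z)(f-g_i)\big\},\qquad R_G(f,z)=\ell(f,z)-A_G(f,z).
\]
Thus $A_G$ is affine in $f$, and $R_G$ is convex and nonnegative. For a single anchor $g$ we write $R_g$. A \emph{batch} means $r$ observations of a segment that have not been used before.

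\medskip
\noindent\textbf{Algorithm 1.} The input is a batch size $r$ and tolerances $b_1,\dots,b_{k+1}$.
\begin{enumerate}
\item The master lets $\tilde\mE_1$ be the empirical risk on a batch.
\item For $t=1,\dots,k$:
\begin{enumerate}
\item The master forms $\mG_t=\{f\in\mF:\tilde\mE_t(f)\le\min_{\mF}\tilde\mE_t+3b_t/2\}$. From $\mG_t$ and a batch, it computes anchors $G$ by the rule in Proposition \ref{anchor} and broadcasts them.
\item Every machine averages the affine function $A_G(\cdot,z)$ over a batch and returns the result.
\item The master lets $\tilde\mE_{t+1}$ be the mean of these $m$ functions, plus the average of $R_G(\cdot,z)$ over a batch of its own.
\end{enumerate}
\item The master outputs a minimizer $\hat f$ of $\tilde\mE_{k+1}$ over $\mF$.
\end{enumerate}

Up to an irrelevant constant, each reply is one linear functional. In an RKHS this is one element of the space, as in DKR. Section \ref{finite} gives a simpler method for kernels of finite rank.

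\section{Convergence Rates}

\subsection{Preliminaries and Assumptions}

We use the following conditions.
\begin{enumerate}
\item[A1] The class $\mF$ is convex and compact, and $\|f\|_\infty\le1$ on $\mF$.
\item[A2] For every $z$, the function $\ell(\cdot,z)$ is convex on $\mathcal C(\mX)$ and satisfies $|\ell(f,z)-\ell(g,z)|\le\|f-g\|_\infty$.
\item[A3] For some $0<s<2$ and $1\le D\le n$, the covering numbers of $\mF$ in the supremum norm satisfy $\log\mathcal N_\infty(\mF,\gamma)\le D\gamma^{-s}$ for $0<\gamma\le1$.
\end{enumerate}

Condition A2 is the normalized loss condition of \cite{xu}. It includes the LAD, quantile, hinge and $\epsilon$-insensitive losses. It also includes losses that involve many values of $f$, such as worst-case losses over perturbed inputs. A convex loss that is Lipschitz only on $\mF$, such as the quadratic loss with bounded responses, extends to $\mathcal C(\mX)$ by infimal convolution with the norm. Under A2, $A_G$ is 1-Lipschitz and $R_G$ is 2-Lipschitz.

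In \cite{xu}, the entropy condition is placed on the set of RKHS functions with $\|f\|_\infty\le1$. For a universal kernel on an infinite domain, this set is dense in the unit ball of $\mathcal C(\mX)$ and is not totally bounded. We therefore place the condition on $\mF$ and compare with the best function in $\mF$.

Two examples will be used for the lower bound. The \emph{Sobolev ball} is a centered ball of the RKHS $H^\beta([0,1]^d)$, $\beta>d/2$, with a fixed radius for which A1 holds. It satisfies A3 with $s=d/\beta$ and constant $D$ \cite{et}. The \emph{cube} is $[-1,1]^D$ on $\mX=\{1,\dots,D\}$, and it satisfies A3 with $s=1$.

Put $\sigma=\max\{s,1\}$ and
\begin{equation}\label{rate}
\alpha_t=\frac{1-(1-\sigma/2)^t}{\sigma},\qquad
\varepsilon_k=\Big(\frac DN\Big)^{1/2}+\Big(\frac Dn\Big)^{\alpha_{k+1}}.
\end{equation}
Then $\alpha_0=0$, $\alpha_{t+1}=1/2+(1-\sigma/2)\alpha_t$, and $\alpha_t$ increases to $1/\sigma$. In this section $C$ denotes absolute constants.

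\subsection{Generalization Analysis}

We need to control two errors: the sample error of the remainder and the size of the remainder itself. Both bounds use the same tree.

Fix $D\le r\le N$ and a nonempty set $\mG\subset\mF$. Put $\epsilon=(D/r)^{1/\sigma}$ and $\gamma_j=2^{1-j}$, and let $J$ be the first index with $\gamma_J\le\epsilon$, so that $1\le J\le CL$. Choose $U_0\subset\dots\subset U_J\subset\mG$, where $U_j$ is a maximal set with pairwise distances greater than $\gamma_j$. The nodes at level $j$ are the points of $U_j$. The parent of a node at level $j+1$ is a nearest point of $U_j$.

The tree has one root, its edges from level $j$ to level $j+1$ have length at most $\gamma_j$, and its leaves form an $\epsilon$-net of $\mG$. By A3, for $j<J$,
\begin{equation}\label{entropy}
H_j:=\log(2JN^2|U_{j+1}|^2)\le CLD\gamma_j^{-\sigma},\qquad \gamma_jH_j/r\le CL\epsilon .
\end{equation}

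\subsubsection{Sample Error Bound}

\begin{proposition}\label{sample}
Suppose that A1 and A3 hold. Let $h(f,z)\ge0$ be 2-Lipschitz in $f\in\mG$, with $Ph(f,\cdot)\le b$ on $\mG$ for some $b\ge\epsilon$. With probability at least $1-N^{-2}$,
\[
\sup_{f,g\in\mG}\big|(P_r-P)\{h(f,\cdot)-h(g,\cdot)\}\big|\le CL^2(D/r)^{1/2}\,b^{1-\sigma/2}.
\]
\end{proposition}

\begin{proof}
Let $u$ be a node at level $j$ with child $u'$, and put $\xi=h(u',\cdot)-h(u,\cdot)$. We have $|\xi|\le2\gamma_j$. Since $h\ge0$, we also have $P|\xi|\le2b$. Hence $P\xi^2\le4\gamma_j\min(\gamma_j,b)$. By Bernstein's inequality and a union bound, with the stated probability every edge satisfies
\[
|(P_r-P)\xi|\le C\{\gamma_j\min(\gamma_j,b)H_j/r\}^{1/2}+C\gamma_jH_j/r .
\]
Because $1\le\sigma<2$ and $b\ge\epsilon$,
\[
\gamma_j^{1-\sigma}\min(\gamma_j,b)\le b^{2-\sigma},\qquad \epsilon\le(D/r)^{1/2}b^{1-\sigma/2}.
\]
By (\ref{entropy}), each edge therefore contributes at most $CL(D/r)^{1/2}b^{1-\sigma/2}$. Two leaves are joined by at most $2J$ edges. Replacing $f$ and $g$ by nearest leaves costs at most $8\epsilon$.
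\end{proof}

\subsubsection{Linearization Error Bound}

A nearly optimal function can be a poor anchor, since it may lie on the wrong side of a kink. The next result shows that a good list of anchors can always be learned from one batch.

\begin{proposition}\label{anchor}
Suppose that A1--A3 hold. There is a rule that computes anchors $G=(g_1,\dots,g_r)$ from $\mG$ and $r$ observations, with the following property. If $\mG\subset\mF(b)$, then with probability at least $1-N^{-2}$,
\[
\sup_{f\in\mG}PR_G(f,\cdot)\le3b+CL^3\epsilon .
\]
\end{proposition}

\begin{proof}
Each internal node keeps a probability vector on its children, initially uniform. At step $i$, these vectors define a distribution $\pi_i$ on the leaves. Let $g_i\in\mF$ be the mean of $\pi_i$. After reading $z_i$, give each leaf $u$ the score $y_i(u)=R_{g_i}(u,z_i)\ge0$. Give each internal node the weighted average of its children's scores. For a node $u$ at level $j$, multiply the weight of each child $u'$ by $1+\eta_j\xi_i$, where
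\[
\xi_i=y_i(u')-y_i(u),\qquad \eta_j=(32J\gamma_j)^{-1}.
\]
All leaves below $u$ lie within $2\gamma_j$ of $u$, so $|\xi_i|\le8\gamma_j$. The weights therefore stay positive, and they still sum to one.

Let $\E_i$ denote expectation given $z_1,\dots,z_{i-1}$, and put $\bar y(u)=r^{-1}\sum_i\E_iy_i(u)$. At a leaf, $\bar y(u)=PR_G(u,\cdot)$. At the root, the subgradient term vanishes because $g_i$ is the mean of $\pi_i$. Thus
\begin{equation}\label{root}
\E_iy_i(\text{root})=\sum_u\pi_i(u)\Delta(u)-\Delta(g_i)\le b .
\end{equation}

Now fix an edge $(u,u')$ as above. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the products
\[
\prod_{i\le t}(1+\eta_j\xi_i)^{-1}\exp\big(\eta_j\E_i\xi_i-2\eta_j^2\E_i\xi_i^2\big)
\]
form a supermartingale. The weight of $u'$ starts at no less than $1/|U_{j+1}|$ and never exceeds one, so $\prod_i(1+\eta_j\xi_i)\le|U_{j+1}|$. By Markov's inequality and a union bound, with probability at least $1-N^{-2}$ every edge satisfies
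\[
\sum_{i=1}^r\big(\E_i\xi_i-2\eta_j\E_i\xi_i^2\big)\le H_j/\eta_j .
\]
The scores are nonnegative, so $2\eta_j\xi_i^2\le\{y_i(u')+y_i(u)\}/(2J)$. Together with (\ref{entropy}), this gives
\[
\Big(1-\frac1{2J}\Big)\bar y(u')\le\Big(1+\frac1{2J}\Big)\bar y(u)+CL^2\epsilon .
\]
We iterate from the root, using (\ref{root}) and $\{(2J+1)/(2J-1)\}^J\le3$. This proves the bound at the leaves. Extending it to $\mG$ adds $2\epsilon$.
\end{proof}

\subsection{Generalization Bound}

\begin{theorem}[Generalization error]\label{upper}
Suppose that A1--A3 hold, and let $k\ge0$. With inputs depending only on $(m,n,D,s,k)$, Algorithm 1 uses at most $k$ rounds and satisfies
\[
\E\,\Delta(\hat f)\le CL^8\varepsilon_k
\]
for every $\rho$. If $\mF$ is an RKHS ball or the cube, replies of $CD\varepsilon_k^{-s}\le Cn$ bits suffice.
\end{theorem}

\begin{proof}
Put $T=k+1$. We may assume $2^T\le2L$. Indeed, stopping at the largest such $T$ lowers the exponent $\alpha_T$ by at most $1/L$, which changes the bound by a factor of at most $e$. For a large constant $C_1$, set
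\[
r=\Big\lfloor\frac n{3T}\Big\rfloor,\qquad \theta=\frac{C_1L^7D}{r},\qquad
b_t=2^{T+1-t}\max\big\{\theta^{\alpha_t},(\theta/m)^{1/2}\big\}.
\]
If $r=0$ or $\theta>1$, any output in $\mF$ will do, because $\Delta\le2$. Otherwise,
\begin{equation}\label{bt}
b_t\ge2b_{t+1},\qquad b_t\ge\epsilon,\qquad \theta^{1/2}b_t^{1-\sigma/2}\le2b_{t+1}.
\end{equation}
The last inequality follows from the recursion for $\alpha_t$ if the maximum in $b_t$ is its first term. If it is the second term, use $\theta^{1/2}x^{1-\sigma/2}\le x$ for $x\ge\theta^{1/\sigma}$.

Let $\tilde\Delta_t=\tilde\mE_t-\tilde\mE_t(f^*)$, which is convex. We prove by induction that, with high probability,
\begin{equation}\label{ind}
|\tilde\Delta_t-\Delta|\le b_t/4\quad\text{on }\mF(2b_t).
\end{equation}
First we note that (\ref{ind}) implies
\begin{equation}\label{sandwich}
\mF(b_t)\subset\mG_t\subset\mF(2b_t),
\end{equation}
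where $\mG_T$ is defined in the same way as the earlier sets. If $f\in\mG_t$, then $\tilde\Delta_t\le3b_t/2$ on the segment from $f^*$ to $f$. By (\ref{ind}), this segment has no point with $\Delta=2b_t$, which gives the second inclusion. It follows that $\min_\mF\tilde\Delta_t\ge-b_t/4$. Since $\tilde\Delta_t\le5b_t/4$ on $\mF(b_t)$, the first inclusion holds as well.

For $t=1$, (\ref{ind}) follows from Proposition \ref{sample} with $h(f,z)=\ell(f,z)-\ell(f^*,z)+2$ and $b=4$.

Suppose that (\ref{ind}) holds for $t$. Each batch is independent of everything computed before it. By (\ref{sandwich}) and Proposition \ref{anchor}, we have $PR_G\le CL^3b_t$ on $\mG_t$, and $\mG_t$ contains $\mF(2b_{t+1})$. We apply Proposition \ref{sample} twice: to $R_G$ with $r$ observations, and to $A_G(f,z)-A_G(f^*,z)+2$ with $mr$ observations. On $\mF(2b_{t+1})$ this gives
\[
|\tilde\Delta_{t+1}-\Delta|\le CL^{7/2}\Big(\frac Dr\Big)^{1/2}b_t^{1-\sigma/2}+CL^2\Big(\frac D{mr}\Big)^{1/2}\le\frac{b_{t+1}}8,
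\]
by (\ref{bt}) and the choice of $C_1$. This completes the induction. Outside an event of probability $3TN^{-2}$, we obtain $\Delta(\hat f)\le2b_T\le CL^8\varepsilon_k$. The bound in expectation follows.

Finally, $b_T\ge\varepsilon_k$. The induction therefore still holds if the linear part of each reply is rounded to accuracy $\varepsilon_k/16$ uniformly on $\mF$. For the cube, this takes $O(D\log(C/\varepsilon_k))$ bits by a volume bound. For an RKHS ball, we use the duality theorem of \cite{ams}. It states that, for an operator from a Hilbert space to a Banach space, the metric entropy of the adjoint at scale $\gamma$ is at most $C$ times that of the operator at scale $\gamma/C$. Applied to the embedding into $\mathcal C(\mX)$, it gives $CD\varepsilon_k^{-s}$ bits.
\end{proof}

The reply length has the same order as the bound in A3 for describing one estimator to accuracy $\varepsilon_k$.

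\subsection{Kernels of Finite Rank}\label{finite}

Suppose now that $\mF$ lies in a space $V$ of dimension $D\le n$. In this case one anchor is enough. By John's theorem, $V$ has a Euclidean norm with $\|f\|_\infty\le|f|\le\sqrt D\|f\|_\infty$. We replace the loss by its Moreau envelope
\[
\tilde\ell(f,z)=\min_{g\in V}\{\ell(g,z)+N|f-g|^2/2\}.
\]
It is convex, 1-Lipschitz in the supremum norm, and within $1/(2N)$ of $\ell$. Its gradient is $N$-Lipschitz in $|\cdot|$.

Let $F$ and $F_1$ be the averages of $\tilde\ell$ over $S$ and $S_1$. Put $R(f,g)=F(f)-F(g)-\nabla F(g)(f-g)$, and define $R_1$ from $F_1$ in the same way. The master starts from $f_0\in\arg\min_\mF F_1$ and computes
\begin{equation}\label{dane}
f_{t+1}\in\arg\min_{f\in\mF}\Big\{\nabla F(f_t)f+\frac{R_1(f,f_t)}{1-\kappa_t}\Big\},\qquad \kappa_t=\frac{\theta^{2^{-t-2}}}{10},
\end{equation}
where $\theta=\min\{1,C_2DL/n\}$ for a large constant $C_2$. Each step takes one round, with one vector sent each way. The iteration is a damped form of the methods in \cite{dane,jly,hendrikx}. Its analysis follows that of Bregman gradient methods \cite{lfn}, with an additive error in place of smoothness and curvature assumptions.

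\begin{theorem}[Hypothesis error]\label{rank}
Suppose that A1 and A2 hold. Let $S$ be any dataset, and let $S_1$ be a uniformly random subset of size $n$. With probability at least $1-N^{-2}$, for all $k\ge0$,
\[
\mE_S(f_k)-\min_{\mF}\mE_S\le100\,\theta^{1-2^{-k-1}}+N^{-1}.
\]
\end{theorem}

\begin{proof}
We may assume $\theta<1$. The summands of $R(f,g)$ lie in $[0,4]$, so their variance is at most $4R(f,g)$. The summands of $\nabla F(g)(g-f)$ lie in $[-2,2]$. Both are $CND$-Lipschitz in $(f,g)$, and $\mF\times\mF$ has an $N^{-3}$-net with at most $e^{CDL}$ points. Bernstein's inequality remains valid for sampling without replacement \cite[Theorem 4]{hoeffding}. Hence, with the stated probability, for all $f,g\in\mF$ and $0<\kappa\le1/2$,
\[
|R_1(f,g)-R(f,g)|\le\kappa R(f,g)+\theta/\kappa,\qquad |(\nabla F-\nabla F_1)(g)(g-f)|\le\theta^{1/2}.
\]
The first inequality implies
\begin{equation}\label{rel}
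R-2\theta/\kappa\le R_1/(1-\kappa)\le(1+4\kappa)R+2\theta/\kappa .
\end{equation}

Let $u$ minimize $F$ over $\mF$, and put
\[
e_t=\nabla F(f_t)(f_t-u)=\{F(f_t)-F(u)\}+R(u,f_t).
\]
Both terms on the right are nonnegative. Optimality of $f_0$ gives $e_0\le\theta^{1/2}$. The optimality condition in (\ref{dane}), tested at $u$, reads
\[
\nabla F(f_t)(f_{t+1}-u)+\frac{R_1(f_{t+1},f_t)+R_1(u,f_{t+1})-R_1(u,f_t)}{1-\kappa_t}\le0 .
\]
If $R_1/(1-\kappa_t)$ is replaced by $R$, the left side becomes $e_{t+1}$. By (\ref{rel}),
\[
e_{t+1}\le4\kappa_te_t+6\theta/\kappa_t .
\]
Induction gives $e_t\le100\,\theta^{1-2^{-t-1}}$. Returning from $\tilde\ell$ to $\ell$ adds at most $1/N$.
\end{proof}

For independent data, uniform convergence adds $C(DL/N)^{1/2}$. Thus (\ref{dane}) attains the rate (\ref{rate}) with $\sigma=1$. In particular, distributed LAD, quantile and support vector regression need no density or margin condition to reach this rate.

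\section{Optimality of the Rates}

In this section, $c$ and $C$ may depend on the order, the domain and the radius of the Sobolev ball.

\begin{theorem}[Lower bound]\label{lower}
Let $k\ge0$, $B\ge1$ and $\Lambda=(k+1)\log_2(2mB)$. Let $\mF$ be the Sobolev ball, or the cube with $D\ge C\Lambda^5$. Then
\[
\mathfrak M_k\ge c\,(D/N)^{1/2}+c\,\Lambda^{-C}(D/n)^{\alpha_{k+1}} .
\]
\end{theorem}

The hard distributions hide a chain of $k+1$ codewords. Each codeword selects the row of a large table in which the next one is stored. One machine has too few observations to read a row. The machines can read it together, but only after they know which row to discuss.

\subsection{A Hard Loss Function}

Put $T=k+1$, $\mu=1+1/T$ and $h=\lceil20\Lambda\rceil$. Take a prime $q$ with $(T+1)h\le q\le2(T+1)h$. Let $\mA$ be the set of polynomials over $\mathbb F_q$ of degree at most $h$, called \emph{codewords}. Two distinct codewords agree on at most a fraction $1/(T+1)$ of $\mathbb F_q$.

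We use a forest with $T$ levels. Level $t$ has $M_t$ nodes, all with the same number of children. Each node $v$ at level $t$ owns $q^2$ points of $\mX$, indexed by $(l,y)\in\mathbb F_q^2$, and no point is shared. For a function $f$, let $w_v(l,y)$ be its value at the corresponding point, divided by an amplitude $a_t$. Level $t$ is observed with probability $p_t$.

Let $\kappa=\{2qT(T+1)\}^{-1}$ and $b_t=\nu^{-\alpha_t}$. The remaining parameters are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\nu$ & $M_t$ & $a_t$ & $p_t$\\
\midrule
Sobolev, $s\le1$ & $n$ & $1$ & $a$ & $\kappa\mu^{-3t}b_{t-1}$\\
Sobolev, $s>1$ & $n$ & $2^{\lceil\log_2b_{t-1}^{-s}\rceil}$ & $ab_{t-1}$ & $\kappa\mu^{-3t}$\\
cube & $n/M_1$ & $\lfloor D/(Tq^2)\rfloor$ & $a$ & $\kappa\mu^{-3t}b_{t-1}$\\
\bottomrule
\end{tabular}
\end{center}
Here $a=1$ for the cube and $a=cT^{-1}(2Tq^2)^{-1/s}$ for the Sobolev ball. Put $\tau_t=b_t/(\mu b_{t-1})\le1/\mu$ and $\omega_t=p_ta_t$. We have $(b_t/b_{t-1})^2=(\nu b_{t-1}^\sigma)^{-1}$ and $1-1/q\ge1/\mu$. In all three cases it follows that
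\begin{align}
&2q(T+1)\,n\sum_{t=1}^T\frac{p_t\tau_t^2}{M_t}\le1,\label{weak}\\
&\mu\,\omega_{t+1}\le(1-1/q)\,\omega_t\tau_t,\qquad \omega_T\tau_T\ge c\,\Lambda^{-C}(D/n)^{\alpha_T}.\label{weights}
\end{align}

The points can be placed so that every assignment of values in $\{0,1\}$ to all the $w_v(l,y)$ is realized in $\mF$. This is clear for the cube. For the Sobolev ball, give each level its own subcube and place in it $q^2M_t$ disjoint smooth bumps of width comparable to $(Tq^2M_t)^{-1/d}$. A sum of any of these bumps with height $a_t$ has $H^\beta$ norm at most $Ca_t(Tq^2M_t)^{\beta/d}$. This follows by differentiation for integer orders and by interpolation otherwise. Summing over the levels stays within the ball if the constant in $a$ is small.

The unknown parameter is a family of tables $\Gamma_v:\mA\to\mA$, one for each node. An observation is generated as follows.
\begin{enumerate}
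\item Each node $v$ at level $t$ is selected with probability $p_t/M_t$. With the remaining probability, the observation is empty and has zero loss.
\item A position $l\in\mathbb F_q$ is drawn uniformly.
\item Independently for each $\phi\in\mA$, a symbol $\xi_\phi$ is set to $\Gamma_v(\phi)(l)$ with probability $\tau_t$, and is drawn uniformly from $\mathbb F_q$ otherwise.
\end{enumerate}

For an array $w$, write
\[
\langle w,\phi\rangle=\frac1q\sum_lw(l,\phi(l)),\qquad \mathrm{av}(w)=\frac1{q^2}\sum_{l,y}w(l,y),\qquad w^+=\max(w,0).
\]
If $v$ is at level $t\ge2$ and has parent $v'$, the loss of $z=(v,l,\xi)$ is
\begin{equation}\label{loss}
\ell(f,z)=\frac{a_t}4\Big\{\max_{\phi\in\mA}\big[\mu\langle w_{v'}^+,\phi\rangle-\min\{w_v(l,\xi_\phi),1\}\big]+\mathrm{av}(w_v^+)\Big\}.
\end{equation}
At level 1, we omit the parent term and use only a fixed row $\phi_0$. The loss does not depend on $\Gamma$. It satisfies A2, because $a_t\le a_{t-1}$ and $\mu\le2$.

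The tables assign a codeword to each node: $\phi_v=\Gamma_v(\phi_0)$ at level 1, and $\phi_v=\Gamma_v(\phi_{v'})$ below it. Let $\bar w_v$ be $w_v$ truncated to $[0,1]$, and put
\[
\zeta_v(f)=\langle\bar w_v,\phi_v\rangle-\mathrm{av}(\bar w_v).
\]

\begin{proposition}\label{risk}
For every $\Gamma$ and every function $f$,
\[
\Delta(f)\ge\frac{\omega_T\tau_T}{4M_T}\sum_{v\text{ at level }T}\{1-1/q-\zeta_v(f)\}.
\]
\end{proposition}

\begin{proof}
Put $x_v=\langle\bar w_v,\phi_v\rangle\le1$. The loss (\ref{loss}) does not increase if we replace $w$ by $\bar w$ and keep only the row $\phi=\phi_{v'}$. Its expectation given $v$ is therefore at least $(a_t/4)(\mu x_{v'}-\tau_t\zeta_v)$, without the first term at level 1.

Let $f_\Gamma\in\mF$ satisfy $w_v(l,y)=1\{y=\phi_v(l)\}$ for all $v$. For this function the bound is an equality, because the bracket in (\ref{loss}) is at least $1/T$ in the row $\phi_{v'}$ and at most $\mu/(T+1)=1/T$ in all other rows. Moreover, $f_\Gamma$ has $x_v=1$ and $\zeta_v=1-1/q$. Since $\Delta(f)\ge\mE(f)-\mE(f_\Gamma)$, we obtain
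\[
4\Delta(f)\ge\sum_{t=1}^T\frac1{M_t}\sum_{v\text{ at level }t}\big\{\omega_t\tau_t(1-1/q-\zeta_v)-\mu\omega_{t+1}(1-x_v)\big\},
\]
with the convention $\omega_{T+1}=0$. Now $\mathrm{av}(\bar w_v)\ge x_v/q$, so $1-1/q-\zeta_v\ge(1-1/q)(1-x_v)$. By (\ref{weights}), all terms with $t<T$ are nonnegative.
\end{proof}

\subsection{Communication Bound}

Let all table entries be independent and uniform on $\mA$. Fix a path $v_1,\dots,v_T$ from level 1 to level $T$. The same prior can be generated in two steps. First draw independent uniform \emph{base tables}. Then draw independent uniform codewords $\phi_1,\dots,\phi_T$ and overwrite $\Gamma_{v_t}(\phi_{t-1})$ by $\phi_t$ for each $t$. With this representation, $\phi_{v_t}=\phi_t$. We condition on the base tables throughout.

Let $Q_t$ be the law of one segment when only the first $t$ entries are overwritten. It depends only on $\phi_1,\dots,\phi_t$, and $Q_T$ is the true law. The chi-square divergence between two possible laws of a symbol at level $t$ is at most $2q\tau_t^2/(1-\tau_t)\le2q(T+1)\tau_t^2$. Each observation contains at most one affected symbol. Hence (\ref{weak}) gives
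\begin{equation}\label{chi}
\E_{Q_{t'}}\big(dQ_t/dQ_{t'}\big)^2\le(1+1/n)^n\le e,\qquad 0\le t'<t\le T .
\end{equation}

\begin{lemma}\label{one}
Fix $1\le t<T$ and $\phi_1,\dots,\phi_{t-1}$. Let $Y$ be a fixed function of a segment, with at most $2^{kB}$ values. Averaging over $\phi_t$ and $\phi_{t+1}$,
\[
\E\,\TV\big(Q_{t+1}\circ Y^{-1},\,Q_t\circ Y^{-1}\big)\le\eta:=(ekB/|\mA|)^{1/2}.
\]
\end{lemma}

\begin{proof}
We work under $Q_{t-1}$. Let $W$ consist of the labels $(v,l)$ of all observations, together with the symbols in row $\phi_{t-1}$ of the observations from $v_t$. Let $X_\phi$ consist of the symbols in row $\phi$ of the observations from $v_{t+1}$. The $X_\phi$ are independent given $W$. The conditional mutual informations $I_\phi=I(X_\phi;Y\mid W)$ therefore satisfy $\sum_\phi I_\phi\le kB$.

The ratio $Z=dQ_t/dQ_{t-1}$ is a function of $W$. The ratio $Z'=dQ_{t+1}/dQ_t$ is a function of $(W,X_{\phi_t})$ and has mean one given $W$. For any function $\psi$ with $|\psi|\le1$,
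\[
\E_{Q_{t+1}}\psi(Y)-\E_{Q_t}\psi(Y)=\int\psi(Y)Z(Z'-1)\,d\pi,
\]
where $\pi$ is the law of $(Y,W,X_{\phi_t})$. Let $\pi'$ be obtained from $\pi$ by making $Y$ and $X_{\phi_t}$ independent given $W$. The same integral under $\pi'$ is zero. By (\ref{chi}), the integrand has second moment at most $e$ under both laws. The Cauchy--Schwarz inequality bounds the integral by
\[
(4e)^{1/2}\Big\{\int\big(\sqrt{d\pi}-\sqrt{d\pi'}\big)^2\Big\}^{1/2}\le2(eI_{\phi_t})^{1/2},
\]
since $\mathrm{KL}(\pi\|\pi')=I_{\phi_t}$. The total variation distance is thus at most $(eI_{\phi_t})^{1/2}$. Averaging over $\phi_t$ completes the proof.
\end{proof}

\begin{proposition}\label{rounds}
Under the prior above, every $k$-round protocol satisfies $\E|\zeta_{v_T}(\hat f)|\le2/5$.
\end{proposition}

\begin{proof}
First suppose that the master's segment is drawn from $Q_0$, so that it is independent of the codewords. Fix this segment and the shared randomness. The broadcasts and the output are then functions of the replies.

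Let $\Pi_r$ denote the replies in the first $r$ rounds. The set of $(S_2,\dots,S_m)$ that produces a given value of $\Pi_r$ is a product set. Independent segments therefore remain independent given $\Pi_r$, and the conditional law of one segment does not involve the laws of the others.

For $\mathbf u=(u_2,\dots,u_m)$, consider the experiment in which the segments are independent with $S_j\sim Q_{u_j}$. Take two such experiments whose indices are all at least $r$, and average the total variation distance between their laws of $\Pi_r$ over the codewords. Let $\delta_r$ be the largest such average. Then $\delta_0=0$, and we claim that
\begin{equation}\label{hybrid}
\delta_r\le m(2\delta_{r-1}+T\eta),\qquad 1\le r\le k .
\end{equation}

By the triangle inequality, it suffices to obtain the bound $2\delta_{r-1}+T\eta$ when $\mathbf u$ and $\mathbf u'$ differ in a single coordinate $j$. Let $\Pi'$ consist of $\Pi_{r-1}$ and the reply of machine $j$ in round $r$. Given $\Pi'$, the other replies of that round have the same law in both experiments. So we need only compare the laws of $\Pi'$.

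In both experiments, lower all indices except the $j$th to $r-1$. This leaves the conditional law of machine $j$'s reply given $\Pi_{r-1}$ unchanged. Each law of $\Pi'$ therefore moves by at most $\delta_{r-1}$ on average.

The other segments are now independent of $\phi_r,\dots,\phi_T$. Condition on these segments and on $\phi_1,\dots,\phi_{r-1}$. Then $\Pi'$ is determined by the $r$ replies of machine $j$, and these form a fixed function $Y$ of $S_j$. We apply Lemma \ref{one} to each step from $Q_t$ to $Q_{t+1}$ between $u_j$ and $u_j'$. All these steps have $t\ge r$, and together they contribute at most $T\eta$. This proves (\ref{hybrid}).

Since $|\mA|\ge2^h\ge(2mB)^{20T}$, we conclude that $\delta_k\le(2m)^kT\eta\le1/40$.

When all $u_j$ equal $k=T-1$, the output is independent of $\phi_T$. The values $\phi_T(l)$ are uniform and pairwise independent, so in that experiment $\E\zeta_{v_T}^2\le1/(4q)\le1/40$. Since $|\zeta_{v_T}|\le1$, it follows that $\E\zeta_{v_T}^2\le1/20$ when all $u_j$ equal $T$.

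Finally, we restore the master's true law $Q_T$. By (\ref{chi}) and the Cauchy--Schwarz inequality, $\E|\zeta_{v_T}|\le(e/20)^{1/2}<2/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Proposition \ref{rounds} applies to every node at level $T$. Since $q\ge10$, Proposition \ref{risk} shows that the Bayes risk is at least $\omega_T\tau_T/8$. By (\ref{weights}), this gives the second term.

The first term is the classical bound for pooled data, and it holds for the LAD loss. For the cube, apply Assouad's lemma \cite{tsybakov} with a uniform input and responses $\pm1$ whose conditional means are $\pm c(D/N)^{1/2}$. For the Sobolev ball, use the corresponding two-point argument at a single input. The larger of the two terms is at least half their sum.
\end{proof}

\subsection{The Number of Rounds and Machines}

We say that a protocol attains the \emph{pooled rate} if its risk is at most $N^{-1/2}$ times a fixed power of $\log N$.

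\begin{corollary}\label{cor}
Let $\mF$ be the Sobolev ball, and let $B\ge Cn$ be at most a fixed power of $N$. The following statements hold in the worst case over A2 and over $\rho$.
\begin{enumerate}
\item[(i)] For $k\le\log N$, $\mathfrak M_k$ equals $N^{-1/2}+n^{-\alpha_{k+1}}$ up to powers of $\log N$. The pooled rate is attainable if and only if $m\le N^{1-1/(2\alpha_{k+1})}$, up to such powers.
\item[(ii)] If $m\asymp N^{1-\sigma/2}$, order $\log\log N$ rounds are necessary and sufficient for the pooled rate.
\item[(iii)] If $m\ge N^{1-\sigma/2+\delta}$ for a fixed $\delta>0$, the pooled rate requires at least $N^{c\delta}$ rounds for large $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems \ref{upper} and \ref{lower}. In (ii),
\[
n^{-\alpha_{k+1}}\asymp N^{-1/2}\exp\{(1-\sigma/2)^{k+1}L/2\}.
\]
The exponential factor is bounded when $k\ge C\log L$. It exceeds every power of $L$ when $k\le c\log L$. In (iii), $n^{-\alpha_{k+1}}\ge n^{-1/\sigma}\ge N^{-1/2+\delta/\sigma}$ for all $k$. Theorem \ref{lower} then forces $\Lambda^C\ge N^{\delta/\sigma}$ up to powers of $L$.
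\end{proof}

The construction also applies to Euclidean stochastic convex optimization. Take the parameters of the cube with $D=n\ge C\Lambda^5$, but with $a=n^{-1/2}$. Each $f_\Gamma$ then lies in the Euclidean unit ball, and the loss is 1-Lipschitz in the Euclidean norm. The same proof gives risk at least $c\Lambda^{-C}n^{-1/2}$. In that dimension, with messages of polynomial length, improving on one machine by a power of $N$ takes polynomially many rounds.

\section{Conclusion}

We have determined, up to logarithms, how accuracy depends on the number of rounds and machines for general convex Lipschitz losses. Convexity alone makes communication useful: one round turns an error $b$ into $(D/n)^{1/2}b^{1-\sigma/2}$, until the pooled rate is reached. No protocol does better in the worst case.

Three limitations remain. We have not optimized the logarithmic factors. In infinite dimension, Algorithm 1 uses nets and broadcasts a list of anchors, so it is not computationally efficient; the finite-rank iteration (\ref{dane}) needs neither. Finally, the loss in the lower bound satisfies A2 but depends on many values of $f$, and its observations are too long to transmit. Whether a particular loss such as LAD admits a faster protocol with short messages is open.

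\begin{thebibliography}{99}

\bibitem{as} Arjevani, Y. and Shamir, O. (2015) Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, \textbf{28}.

\bibitem{ams} Artstein, S., Milman, V. and Szarek, S. (2004) Duality of metric entropy. \emph{Annals of Mathematics}, \textbf{159} 1313--1328.

\bibitem{cly} Carmon, D., Livni, R. and Yehudayoff, A. (2023) The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

\bibitem{cl} Cesa-Bianchi, N. and Lugosi, G. (1999) On prediction of individual sequences. \emph{Annals of Statistics}, \textbf{27} 1865--1895.

\bibitem{cms} Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007) Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, \textbf{66} 321--352.

\bibitem{chang} Chang, J., Jiang, Y., Yang, L. and Zhou, W.-X. (2026) Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

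\bibitem{clz} Chen, X., Liu, W. and Zhang, Y. (2019) Quantile regression under memory constraint. \emph{Annals of Statistics}, \textbf{47} 3244--3273.

\bibitem{et} Edmunds, D. and Triebel, H. (1996) \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.

\bibitem{feldman} Feldman, V. (2016) Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, \textbf{29}.

\bibitem{hendrikx} Hendrikx, H., Xiao, L., Bubeck, S., Bach, F. and Massouli\'e, L. (2020) Statistically preconditioned accelerated gradient method for distributed optimization. \emph{ICML}.

\bibitem{hoeffding} Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, \textbf{58} 13--30.

\bibitem{jly} Jordan, M., Lee, J. and Yang, Y. (2019) Communication-efficient distributed statistical inference. \emph{Journal of the American Statistical Association}, \textbf{114} 668--681.

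\bibitem{lgz} Lin, S.-B., Guo, X. and Zhou, D.-X. (2017) Distributed learning with regularized least squares. \emph{Journal of Machine Learning Research}, \textbf{18}.

\bibitem{lwz} Lin, S.-B., Wang, D. and Zhou, D.-X. (2020) Distributed kernel ridge regression with communications. \emph{Journal of Machine Learning Research}, \textbf{21}.

\bibitem{lfn} Lu, H., Freund, R. and Nesterov, Y. (2018) Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM Journal on Optimization}, \textbf{28} 333--354.

\bibitem{meng} Meng, J.-Y., Guo, Z.-C. and Mao, Y. (2026) Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712.

\bibitem{nw} Nisan, N. and Wigderson, A. (1993) Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, \textbf{22} 211--219.

\bibitem{ssg} Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021) One-shot federated learning: theoretical limits and algorithms to achieve them. \emph{Journal of Machine Learning Research}, \textbf{22}.

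\bibitem{shamir} Shamir, O. (2014) Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, \textbf{27}.

\bibitem{dane} Shamir, O., Srebro, N. and Zhang, T. (2014) Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}.

\bibitem{tbz} Tan, K. M., Battey, H. and Zhou, W.-X. (2022) Communication-constrained distributed quantile regression with optimal statistical guarantees. \emph{Journal of Machine Learning Research}, \textbf{23}.

\bibitem{tsybakov} Tsybakov, A. (2009) \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{vcc} Volgushev, S., Chao, S.-K. and Cheng, G. (2019) Distributed inference for quantile regression processes. \emph{Annals of Statistics}, \textbf{47} 1634--1662.

\bibitem{xu} Xu, C., Zhang, Y. and Li, R. (2015) On the feasibility of distributed kernel regression for big data. arXiv:1505.00869.

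\bibitem{zdw} Zhang, Y., Duchi, J. and Wainwright, M. (2015) Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{Journal of Machine Learning Research}, \textbf{16} 3299--3340.

\end{thebibliography}

\end{document}
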